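\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Same}{\mathrm{Same}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\lab}[1]{\mathsf{#1}}

\begin{document}
\begin{frontmatter}

\title{A Decidability Dichotomy for Layered Graph Generating Dependencies with Similarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph Generating Dependencies (GGDs) combine tuple generation on property graphs with thresholds on a user-defined distance. We ask for which distances their implication problem on finite graphs is decidable. We consider constraints of the form $\delta(x.A,y.B)\le t$ and \emph{layered} sets: frontier-guarded sets followed by non-recursive GGDs with positive target thresholds. For these sets, the implications valid in all metric spaces are decidable. Our main theorem shows that this distance-independent procedure is optimal on every metric space with arbitrarily long segments. Some algorithm decides implication up to a factor $K$ in the thresholds if and only if this procedure does, and this holds if and only if the space is universal for finite metrics with stretch $K$. For layered sets, no constant factor is achievable under the edit, Jaccard, Hamming or angular distance, or in any nonzero normed space of finite cotype. Exact implication is undecidable already when source and target share at most one vertex, under the edit and Jaccard distances, in $\ell_p$ for $p<\infty$, and in every nonzero finite-dimensional normed space.
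\end{abstract}

\end{frontmatter}

\section{Introduction}

Dependencies used for cleaning and integrating data often compare values by similarity instead of equality. On property graphs, they must also be able to require new vertices and edges. The Graph Generating Dependencies (GGDs) of Shimomura, Fletcher and Yakovets~\cite{SFY20,SYF22} provide both features and leave the distance function to the user. Their implementation supports the edit and Jaccard distances.

The choice of distance changes what a set of GGDs implies. Suppose that every sensor must have three readings, each within distance $1$ of a reference value. If the readings are numbers, two of them are within distance $1$ of each other. If they are strings, this can fail. The triangle inequality does not explain the first fact, so a complete reasoner has to know more about its distance function. We determine when such a reasoner exists.

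We study GGDs whose constraints have the form $\delta(x.A,y.B)\le t$. Since tuple generation alone is undecidable, some restriction on recursion is needed. We use \emph{layered} sets, which consist of frontier-guarded GGDs followed by non-recursive GGDs with positive target thresholds. Their chase need not terminate, and they allow arbitrary similarity joins in sources. Thresholds are rarely known precisely, so we also consider \emph{$K$-approximation}: an algorithm must be sound, but need only find the implications that survive a change of the thresholds by a factor $K$. Our results are as follows.

\begin{enumerate}
\item For layered sets, it is decidable whether an implication holds in all metric spaces (Theorem~\ref{th:metric}).

\item Let $M$ contain arbitrarily long segments, as do all unbounded geodesic spaces and, for integer thresholds, all unbounded graph metrics. Implication for layered sets over $M$ can be $K$-approximated if and only if the procedure of item 1 already does so. This holds if and only if $M$ is $K$-universal, which roughly means that every finite metric embeds in $M$ with stretch at most $K$ (Theorem~\ref{th:main}, our main result).

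\item Consequently, a nonzero normed space either has decidable implication for layered sets or admits no constant factor, according to its cotype (Corollary~\ref{cor:norm}). Locality-sensitive hashing rules out every constant factor for layered sets under the edit, Jaccard, Hamming and angular distances (Corollary~\ref{cor:hash}).

\item For most of these distances, undecidability does not need the non-recursive layer. If source and target share at most one vertex, there is still no constant factor for numbers or for any nonzero finite-dimensional normed space. Exact implication remains undecidable for the edit and Jaccard distances and for $\ell_p$ with $p<\infty$ (Theorem~\ref{th:concrete}).
\end{enumerate}

For $K=1$, item 2 says that a single law of $M$ beyond the metric axioms, if it is expressible with the thresholds, makes implication undecidable.

\section{Related Work}

We compare our results with work on relational and on graph dependencies, and then name the sources of our techniques.

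\subsection{Relational Data Dependencies}

Implication of tuple-generating dependencies (tgds) is undecidable~\cite{BV81}. Frontier-guarded tgds, and their combination with a subsequent rewritable layer, are due to Baget et al.~\cite{BLMS11}. Their finite-model behaviour follows from that of guarded negation~\cite{BtCS15}. Theorem~\ref{th:metric} is a reduction to these results. Constrained tgds~\cite{MS96} add interpreted predicates, and Amarilli et al.~\cite{ABBV18} add transitive and ordered relations. Differential dependencies~\cite{SC11} and matching dependencies~\cite{FJLM09} use similarity but do not generate tuples.

Several sources of hardness are known in ontology reasoning. A value domain can introduce disjunction when it is not convex~\cite{BBL05,HLW17}. Disjunction makes sticky rules, which allow products, undecidable~\cite{Mor21}. Arithmetic~\cite{Lut04} and inequalities in queries~\cite{GIKK15} also lead to undecidability. Our switches are a form of non-convexity with a gap, and our rulers imitate inequality tests. Our language has neither arithmetic nor inequality, and our bounds for layered sets give the exact range of achievable factors.

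\subsection{Graph Dependencies}

Graph entity dependencies~\cite{FL19} and graph differential dependencies~\cite{Kwa19} generalize equality-generating dependencies. Dumbrava et al.~\cite{DFMS26} compare the expressive power of GGDs and PG-Keys under equality and inequality predicates. They single out GGDs with one shared variable, which is the shape used in Theorem~\ref{th:concrete}.

Our starting point is~\cite{SYF22}, which proposes a chase for GGDs and states a coNP bound for implication. That argument infers termination of the chase from satisfiability. This inference fails in general. Every set considered below is satisfied by one vertex with a loop, both carrying all labels and a single value for all keys. Our undecidability results therefore concern satisfiable sets.

\subsection{Techniques}

Lemma~\ref{le:lists} is a variant of the combinatorial gap theorem of Barto and Kozik~\cite{BK22}. Its use together with one gadget for each function follows their reductions between promise constraint problems. Expanders as obstacles to embeddings go back to~\cite{LLR95}. Our hash function for strings uses the random walk of~\cite{CGK16}; see also~\cite{McC21}.

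\section{Preliminaries}

Let $(M,\delta)$ be a nonempty metric space. A \textbf{property graph} over $M$ is a finite directed multigraph. Each of its objects (vertices and edges) has a finite set of labels and a finite partial map from keys to $M$.

A \textbf{graph pattern} is a finite directed multigraph whose objects are variables, each with one label or the wildcard. A \textbf{match} is a homomorphism that sends every labelled variable to an object with that label.

\textbf{Thresholds} come from a fixed set $T$, which is $\N$ or $\Q_{\ge0}$. For specific spaces we take $T=\N$ if the distance is integer-valued and $T=\Q_{\ge0}$ otherwise. We say that $M$ has \textbf{long segments} if every finite subset of $T$ embeds isometrically in $M$.

The edit distance is the Levenshtein distance on all words over an alphabet with at least two letters. The Hamming distance of finite sets $a,b\subset\N$ is $|a\triangle b|$. For nonempty sets, the Jaccard distance is $|a\triangle b|/|a\cup b|$. The angular distance is the angle between unit vectors of a real Hilbert space of dimension at least two. Normed spaces are real.

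A \textbf{domino system} is a finite set $D$ with relations $R_1,R_2\subseteq D^2$. A \emph{tiling} of a directed graph $W$ is a map $\beta:W\times W\to D$ such that, for every edge $x\to x'$ and every vertex $y$,
\[
(\beta(x,y),\beta(x',y))\in R_1\quad\text{and}\quad(\beta(y,x),\beta(y,x'))\in R_2 .
\]
We view $\N$ and $\Z_p$ as graphs with edges $i\to i+1$. We use the following known results.

\begin{itemize}
\item[(F1)] Guarded-negation formulas are built from atoms and equalities by $\wedge$, $\vee$, $\exists$, negation of sentences, and $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all free variables of $\varphi$. Their satisfiability is decidable, and every satisfiable sentence has a finite model~\cite{BtCS15}.

\item[(F2)] No decidable set separates the domino systems with no tiling of $\N$ from those with a tiling of some $\Z_p$~\cite{GK72,BGG97}.

\item[(F3)] For a normed space $X$, the following are equivalent: $X$ has no finite cotype; every $\ell_\infty^n$ embeds in $X$ with distortion arbitrarily close to $1$; all finite metric spaces embed in $X$ with uniformly bounded distortion~\cite{MP76,MN08}.
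\end{itemize}

\section{Similarity GGDs: Syntax and Semantics}

Every key has a \emph{type}, such as name or address. A \textbf{similarity constraint} has the form $\delta(x.A,y.B)\le t$, where $A$ and $B$ have the same type and $t\in T$. It holds if both values are defined and their distance is at most $t$.

A \textbf{GGD} is an expression $Q_s,\phi_s\to Q_t,\phi_t$. The source and target patterns $Q_s$ and $Q_t$ may share variables, and a shared edge has the same endpoints in both. The finite set $\phi_s$ of similarity constraints refers to $Q_s$, while $\phi_t$ may refer to both patterns. The GGD holds in a graph if every match of $Q_s$ that satisfies $\phi_s$ extends to a match of $Q_t$ so that $\phi_t$ is satisfied. This is a fragment of the language of~\cite{SYF22}, which also has constants, identity constraints and further comparison operators.

For a finite set $\Sigma$ and a GGD $\sigma$, we write $\Sigma\models_M\sigma$ if every property graph over $M$ that satisfies $\Sigma$ satisfies $\sigma$. \textbf{Metric implication}, written $\Sigma\models\sigma$, means that this holds for every $M$.

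\paragraph{\textbf{Layered sets}}
The \emph{frontier} of a GGD consists of the source variables that occur in $Q_t$ or $\phi_t$. The other variables of $Q_t$ are \emph{new}. A GGD is \emph{frontier-guarded} if its frontier is at most one vertex, or is contained in one source edge together with its endpoints.

A GGD \emph{reads} the types in $\phi_s$ and the labels in $Q_s$, including the wildcard if it occurs there. It \emph{writes} the types in $\phi_t$ and every label that $Q_t$ gives to a variable not having it in $Q_s$. It writes the wildcard exactly when it has a new variable. One GGD \emph{feeds} another if it writes something that the other reads.

A set is \textbf{layered} if it can be written as $\Sigma_0\cup\{\sigma_1,\dots,\sigma_n\}$, where
\begin{itemize}
\item all GGDs in $\Sigma_0$ are frontier-guarded, and
\item each $\sigma_i$ has only positive target thresholds, and feeds neither a GGD in $\Sigma_0$ nor any $\sigma_j$ with $j\le i$.
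\end{itemize}
The implied GGD $\sigma$ is arbitrary.

\begin{example}
The GGD ``every person has a mentor who is a person of similar age'' is recursive and frontier-guarded. The motivating GGD of~\cite{SYF22} adds a \emph{same-as} edge between colleagues with matching names and addresses. It is not frontier-guarded, but the two together form a layered set.
\end{example}

\paragraph{\textbf{Approximation}}
Fix a real number $K\ge1$. Obtain $\Sigma^K$ by multiplying all target thresholds of $\Sigma$ by $K$. Obtain $\sigma_K$ by multiplying the source thresholds of $\sigma$ by $K$. This weakens $\Sigma$ and strengthens $\sigma$. An algorithm \textbf{$K$-approximates} implication over $M$ on a class of instances if it halts on all of them and
\[
\Sigma^K\models_M\sigma_K\ \Longrightarrow\ \text{it accepts }(\Sigma,\sigma)\ \Longrightarrow\ \Sigma\models_M\sigma .
\]
A $1$-approximation is an exact decision procedure.

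\section{Properties of Distance Functions}

This section introduces three properties of a metric space: universality, switches and rulers. An \emph{atom} here is a formula $\delta(z,z')\le t$ with $t\in T$ and variables ranging over $M$. In particular, $z=z'$ is an atom. A \emph{condition} is a positive Boolean combination of atoms. For a conjunction $\Phi$ of atoms, $\Phi^K$ has all thresholds multiplied by $K$.

\subsection{Universality and Switches}

\paragraph{\textbf{Universality}}
The space $M$ is \emph{$K$-universal} if the following holds. For every finite metric space $(F,\rho)$ with distances in $T$, and all thresholds $s_{uv}=s_{vu}<\rho(u,v)$, there is $f:F\to M$ with
\[
s_{uv}<\delta(f(u),f(v))\le K\rho(u,v)\qquad\text{for all }u\ne v .
\]

\paragraph{\textbf{Switches}}
A \emph{$K$-switch} consists of a conjunction $\Phi(\bar z)$ of atoms and conditions $C_1(\bar z),\dots,C_m(\bar z)$, with $m\ge2$, such that
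\begin{itemize}
\item[(S1)] every tuple in $M$ that satisfies $\Phi^K$ satisfies some $C_i$;
\item[(S2)] for each $i$, some tuple in $M$ satisfies $\Phi\wedge\neg C_i$.
\end{itemize}
By identifying variables, we may assume that all thresholds in $\Phi$ are positive.

\begin{example}
The sensor readings from the introduction form a $1$-switch in $\R$, with one condition for each pair of readings.
\end{example}

\begin{proposition}\label{pr:switch}
If $M$ has long segments and is not $K$-universal, then it has a $K$-switch.
\end{proposition}

\begin{proof}
Take $F$, $\rho$ and $s$ for which no map $f$ exists. Put
\[
\Phi=\bigwedge_{u\ne v}\delta(z_u,z_v)\le\rho(u,v),\qquad C_u=\bigvee_{v\ne u}\delta(z_u,z_v)\le s_{uv}.
\]
Then (S1) holds. For (S2), fix $u$, embed $\{\rho(u,v):v\in F\}\subset T$ isometrically in $M$, and let $z_v$ be the image of $\rho(u,v)$. The triangle inequality gives $\Phi$, and $\delta(z_u,z_v)=\rho(u,v)>s_{uv}$.
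\end{proof}

The next criterion does not need long segments. Its second hypothesis is the existence of a locality-sensitive hash family~\cite{IM98}.

\begin{proposition}\label{pr:hash}
Let $\theta,s\in T$ and $p_1>p_2\ge0$. The space $M$ has a $K$-switch if
\begin{enumerate}
\item there are $w_0,\dots,w_\ell\in M$ with $\delta(w_i,w_{i+1})\le\theta$ and $\delta(w_0,w_\ell)>s$, and
\item on every finite subset of $M$ there is a random function $h$ for which $\Pr[h(a)=h(b)]$ is at least $p_1$ when $\delta(a,b)\le K\theta$, and at most $p_2$ when $\delta(a,b)>s$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\varepsilon=(p_1-p_2)/3$. For some $\Delta$, there are arbitrarily large connected $\Delta$-regular graphs with second eigenvalue at most $\varepsilon\Delta$~\cite{LPS88}. Choose one with $N$ vertices and path metric $d$, so large that at most an $\varepsilon$ fraction of the ordered pairs have $d(u,v)<\ell$. Put
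\[
\Phi=\bigwedge_{d(u,v)=1}\delta(z_u,z_v)\le\theta,\qquad C_u=\bigvee_{v:\,d(u,v)\ge\ell}\delta(z_u,z_v)\le s .
\]
The assignment $z_v=w_{\min(d(u,v),\ell)}$ proves (S2).

Suppose that a tuple satisfies $\Phi^K$ and no $C_u$. By the eigenvalue bound, a random edge lies inside a vertex set $S$ with probability at most $(|S|/N)^2+\varepsilon|S|/N$. Sum this over the classes of $v\mapsto h(z_v)$ and average over $h$. The collision probability of a random edge is then at most that of a random pair plus $\varepsilon$. Hence $p_1\le p_2+2\varepsilon$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:examples}
The Hamming, Jaccard, angular and edit distances have a $K$-switch for every $K$.
\end{proposition}

\begin{proof}
We may assume that $K$ is an integer, and we apply Proposition~\ref{pr:hash}.

For the Hamming distance, intersecting with a uniformly random set gives collision probability $2^{-\delta}$. Take $\theta=1$ and $s=K$.

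For the Jaccard and angular distances, there are hashes with collision probability $1-\delta$ and $1-\delta/\pi$~\cite{Bro97,Cha02}. Take $\theta=1/(4K)$ and $s=1/2$. The points $w_i$ are shifts of a long interval of integers, or points on a great circle.

For the edit distance, choose an independent random bit for each time $t\in\N$ and each letter, including an extra letter $\bot$. Process a word as follows. At time $t$, output its first letter, or $\bot$ if it is empty. Remove that letter if the bit for this time and letter is $1$. The hash is the output restricted to a uniformly random set of times.

Two words collide with probability $\mathbb E[2^{-Z}]$, where $Z$ counts the times at which their outputs differ. A step with equal outputs preserves the distance of the remaining words. Any other step lowers it by at most one, and does lower it with probability at least $1/4$. Both words are eventually empty almost surely. So $Z\ge\delta$ almost surely, and $Z=\delta$ with probability at least $4^{-\delta}$. The collision probability thus lies between $8^{-\delta}$ and $2^{-\delta}$. Take $\theta=1$, $s=3K$, $p_1=8^{-K}$ and $p_2=p_1/2$.
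\end{proof}

\subsection{Rulers}

Rulers are needed only in Section~\ref{sec:guarded}. They let separately generated parts of a graph count in step with each other.

A \emph{$K$-ruler} consists of three formulas on tuples of a fixed length, called \emph{marks}. The formula $\Step(\bar a,\bar a')$ is a conjunction of atoms. The formula $\Same(\bar a,\bar b)$ is a conjunction of atoms of the form $\delta(a_i,b_i)\le t$. The formula $\Diff(\bar a,\bar b,\bar a',\bar b')$ is a condition. We require:
\begin{itemize}
\item[(R1)] In $M$, the formulas $\Same(\bar a,\bar b)$, $\Step^K(\bar a,\bar a')$ and $\Step^K(\bar b,\bar b')$ together imply $\Same(\bar a',\bar b')\vee\Diff(\bar a,\bar b,\bar a',\bar b')$.
\item[(R2)] For every even $p\ge2$, there are marks $\bar m_i$, $i\in\Z_p$, such that $\Step(\bar m_i,\bar m_{i+1})$ holds, $\Diff(\bar m_i,\bar m_i,\bar m_{i+1},\bar m_{i+1})$ fails, and $\Same(\bar m_i,\bar m_j)$ fails for $i\ne j$.
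\end{itemize}

\begin{proposition}\label{pr:finite}
Every nonzero finite-dimensional normed space has a $K$-switch and a $K$-ruler for every $K$. So do $\Z$ and $\Q$.
\end{proposition}

\begin{proof}
We may assume that $K$ is an integer. A ball of radius $K$ contains only boundedly many points at mutual distance more than $1$. A star with many leaves therefore refutes $K$-universality, and Proposition~\ref{pr:switch} gives the switch.

Identify the space with $\R^n$ so that $\|e_1\|=1$. Let the integer $c$ bound the diameter of $[0,1]^n$, and put
\[
C=Kc,\qquad E=(K+1)C,\qquad L=2E+2,\qquad C'=2c+2C+1 .
\]
Choose an integer $R$ such that $\|x\|>E+2KL+C'$ on the boundary of $\Omega=[-R,R]^n$. A mark is a tuple $(a_z)$ indexed by $z\in\Omega\cap\Z^n$.
\begin{itemize}
\item $\Step$ requires $\delta(a_0,a'_0)\le L$, and $\delta(a'_z,a'_w)\le\lceil\|z-w\|\rceil$ for all $z,w$.
\item $\Same$ is $\delta(a_0,b_0)\le E$.
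\item $\Diff$ says that $\delta(a'_z,a'_w)\le\lceil\|z-w\|\rceil-1$ for some $z\ne w$, or that $\delta(b'_0,a'_z)\le C$ for some $z$ with $\|z\|>C$.
\end{itemize}

Assume the premises of (R1), and suppose that $\Diff$ fails. Extend $z\mapsto a'_z$ to a continuous map $f$ on $\Omega$ by multilinear interpolation. If $z$ is a corner of a unit cube containing $x$, then $\|f(x)-a'_z\|\le C$. Hence $\|f(x)-f(y)\|\ge\|x-y\|-C'$.

For $0\le t\le1$, the map $H_t(x)=f(x)-f(-tx)$ therefore has norm greater than $E+2KL$ on $\partial\Omega$. The map $H_1$ is odd, so its degree at $0$ is nonzero by Borsuk's theorem~\cite{Dei85}. By homotopy invariance, $H_0=f-a'_0$ attains every vector of norm at most $E+2KL$, including $b'_0-a'_0$. Thus $\delta(b'_0,a'_z)\le C$ for some $z$. Since $\Diff$ fails, $\|z\|\le C$. It follows that $\delta(a'_0,b'_0)\le KC+C=E$.

For (R2), let $j_0,\dots,j_{p-1}$ list the even numbers below $p$ in increasing order and then the odd ones in decreasing order. Cyclically consecutive entries differ by at most $2$. Take $\bar m_i=(z+(E+1)j_ie_1)_z$. These marks have integer coordinates, so the ruler for $\R$ also serves $\Z$ and $\Q$.
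\end{proof}

\begin{proposition}\label{pr:antipode}
The Jaccard distance, $\ell_1$, and every infinite-dimensional uniformly convex normed space have a $1$-ruler.
\end{proposition}

\begin{proof}
A mark consists of one or two \emph{hubs}, a \emph{point} and an \emph{antipode}. We use three thresholds $t_1,t_2,t_3$. The formula $\Step$ copies the hubs and requires the new point and antipode to be within $t_1$ of each hub. The formula $\Same$ says that the hubs agree and the points are within $t_2$.

Let $a,c$ be the point and antipode of $\bar a'$, and let $b$ be the point of $\bar b'$. The condition $\Diff$ says that $\delta(a,c)\le t_3$, or $\delta(b,c)\le t_3$, or the two hubs (if there are two) are within $t_3$. Under the premises of (R1), all of $a,b,c$ are within $t_1$ of the same hubs. We show that $\delta(a,b)\le t_2$ if $\Diff$ fails, and give marks for (R2).

\emph{Uniformly convex spaces.} Choose a rational $\eta\in(0,1)$ such that $\|u\|,\|v\|\le1$ and $\|u+v\|>2-\eta$ imply $\|u-v\|\le1/4$. Use one hub and the thresholds $(1,1/2,2-\eta)$. After translating the hub to $0$, both $a$ and $b$ are within $1/4$ of $-c$. For (R2), take the hub $0$, unit vectors at mutual distance more than $1/2$ (Riesz's lemma), and their negatives.

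\emph{The space $\ell_1$.} Use two hubs $r,r'$ and the thresholds $(1,1/2,11/6)$. The pentagonal inequality~\cite{DL97} gives
\[
\delta(r,r')+\delta(a,b)+\delta(a,c)+\delta(b,c)\le\sum_{x\in\{r,r'\}}\ \sum_{y\in\{a,b,c\}}\delta(x,y)\le6,
\]
so $\delta(a,b)<1/2$. For (R2), use coordinates $x\in\{0,1\}^{\Z_p}$. Let $r=0$, and let $r'$ be constantly $2^{1-p}$. The $i$th point and antipode are the restrictions of $r'$ to $\{x:x_i=0\}$ and $\{x:x_i=1\}$. Distinct points have distance $1$.

\emph{Jaccard distance.} Use one hub $r$ and the thresholds $(1/2,3/5,19/20)$. Let $h$ be a hash with collision probability $1-\delta$. Each of $a,b,c$ collides with $r$ with probability at least $1/2$. By inclusion--exclusion, the three collision probabilities among $a,b,c$ sum to at least $1/2$. The two that involve $c$ are below $1/20$, so $\delta(a,b)<3/5$. For (R2), let $r$ be a copy of $\{0,1\}^{\Z_p}$. The $i$th point and antipode are the halves $x_i=0$ and $x_i=1$. Distinct points have distance $2/3$.
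\end{proof}

For the edit distance, we force successive edits to take place in one \emph{run}, that is, one maximal block of equal letters. Consider variables $r,s,t$ and auxiliary variables $a_i,b_i$ for $1\le i\le9$. Let $\Gamma(r,s,t)$ require distance at most $1$ for the pairs
\[
(r,s),\ (s,t),\ (a_i,r),\ (a_i,s),\ (b_i,s),\ (b_i,t),\ (a_i,b_i).
\]
Let $B(r,s,t)$ say that $r=s$, or $s=t$, or that $\delta(a_i,a_j)\le1$ or $\delta(b_i,b_j)\le1$ for some $i\ne j$.

\begin{lemma}\label{le:run}
If $\Gamma\wedge\neg B$ holds, then $s$ has a run of length at least two such that each of $r$ and $t$ arises by lengthening or shortening that run by one. Conversely, if $s=0^n$ with $n\ge10$ and $r,t\in\{0^{n-1},0^{n+1}\}$, then $\Gamma\wedge\neg B$ holds for suitable $a_i,b_i$.
\end{lemma}

\begin{proof}
For the converse, let $a_i$ and $b_i$ be the words $0^i10\cdots0$ of lengths $\max(|r|,|s|)$ and $\max(|s|,|t|)$.

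Now assume $\Gamma\wedge\neg B$. No $a_i$ equals $r$ or $s$, since it would be within $1$ of the other $a_j$. So the $a_i$ are nine common neighbours of $r$ and $s$, at mutual distance $2$.

\emph{Step 1: $|r|\ne|s|$.} Otherwise $r=uxv$ and $s=uyv$, with letters $x\ne y$ at some position $p$. Common neighbours of the same length have the form $uzv$, so at most one $a_i$ is of this kind. For a shorter common neighbour, the positions deleted from $r$ and $s$ are neither both below $p$ nor both above $p$, so it equals $uv$. For a longer one, one of the two positions deleted from it is at most $p$ and the other exceeds $p$, so it equals $uxyv$ or $uyxv$. This allows only four $a_i$.

\emph{Step 2: locating the $a_i$.} Let $w$ be the longer of $r,s$. The shorter word $w^-$ arises by a deletion from a run $R$ of $w$, ending at position $j$. A common neighbour has length $|w^-|$ or $|w|$.

Two single deletions from $w$ give words that differ in as many positions as there are run boundaries between the deletions. So a common neighbour of length $|w^-|$ comes from a run next to $R$, and there are at most two of them.

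A common neighbour $a$ of length $|w|$ arises from $w$ by a substitution at some position $p$, and deleting some position $q$ of $a$ gives $w^-$. Suppose that $p>j$. If $q<p$, then $a[p]=w^-[p-1]=w[p]$, which is false. If $q\ge p$, then $w[j]=a[j]=w^-[j]=w[j+1]$, which is also false. By symmetry, $p$ cannot lie to the left of $R$ either.

Thus at least seven $a_i$ are substitutions in $R$, necessarily at distinct positions. At least five avoid the two ends of $R$. Call these \emph{inner}. Let $P$ be the run of $s$ that corresponds to $R$; it has length at least six. An inner $a_i$ arises from $s$ by putting a different letter strictly inside $P$, by substitution or insertion. The same argument for $s,t$ gives a run $P'$ of $s$ and five inner $b_i$.

\emph{Step 3: $P=P'$.} For some $i$, both $a_i$ and $b_i$ are inner. Suppose that $P$ lies to the left of $P'$. The longest common prefix of $a_i$ and $b_i$ has length $p-1$ for a position $p\in P$. Their longest common suffix has length $|s|-q$ for a position $q\in P'$. These lengths sum to at most $|s|-2$. But both words have length at least $|s|$ and their distance is at most $1$, so the sum is at least $|s|-1$. The other order is symmetric.
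\end{proof}

\begin{proposition}\label{pr:edit}
The edit distance has a $1$-ruler.
\end{proposition}

\begin{proof}
A mark is a triple of words together with two sets of auxiliary words. A step from $(r,s,t)$ to $(r',s',t')$ requires $r'=s$, $\Gamma(r,s,s')$ and $\Gamma(r,s,t')$, using the auxiliary words of the new mark. The formula $\Same$ says that the first two words of the two marks agree.

Let two marks beginning with $r,s$ step to $(s,s',t')$ and $(s,s'',t'')$. The condition $\Diff$ says that $B$ holds for one of the four copies of $\Gamma$, or $s'=t'$, or $s''=t'$. Suppose that it fails. The run in Lemma~\ref{le:run} is determined by $r$ and $s$, so $s',t',s''$ lie in a set of two words. Both $s'$ and $s''$ differ from $t'$, so $s'=s''$. This proves (R1).

For (R2), let $(n_i)_{i\in\Z_p}$ walk in unit steps from $10$ up to $10+p/2$ and back. The pairs $(n_{i-1},n_i)$ are distinct. Take $\bar m_i=(0^{n_{i-1}},0^{n_i},0^{2n_{i-1}-n_i})$, with auxiliary words from Lemma~\ref{le:run}.
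\end{proof}

\section{A Decision Procedure for Metric Implication}

The procedure replaces a bound $\delta\le t$ by a path of $t$ unit steps. It represents each object by a tuple that includes its property values, so no functional dependencies are needed.

\begin{theorem}\label{th:metric}
For layered $\Sigma$, it is decidable whether $\Sigma\models\sigma$. If this fails, there is a counterexample over a finite metric space with distances in $T$.
\end{theorem}

\begin{proof}
Metric implication is invariant under scaling, so assume that all thresholds are integers.

\emph{Translation.} Represent a vertex variable by a tuple with an identifier and one component for each key of the instance. Represent an edge variable by such a tuple followed by the tuples of its endpoints. Use a relation on vertex tuples and one on edge tuples for each label and for the wildcard. Use a binary relation $N_\tau$ for each type $\tau$.

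A constraint of type $\tau$ and threshold $t$ between components $u,v$ becomes the following formula: there are $u=u_0,\dots,u_t=v$ with $N_\tau(u_i,u_j)$ whenever $|i-j|\le1$. An equality is needed only for $t=0$.

The \emph{body} of a GGD consists of the label or wildcard atom of each source variable and the formulas for $\phi_s$. Its \emph{head} consists of the label atoms that it writes, a wildcard atom for each new variable, and the formulas for $\phi_t$. The new components are existentially quantified. The translation of the GGD says that the body implies the head.

\emph{From graphs to structures.} Let $G$ be a graph over any metric space, and embed that space isometrically in a normed space. The structure $I(G)$ consists of the objects of $G$, the points of the normed space, and a dummy element for undefined values. Its label and wildcard relations list the tuples of the objects. The relation $N_\tau$ holds between points at distance at most $1$. Body matches in $I(G)$ correspond to source matches in $G$, and the head holds exactly when the match extends to the target.

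\emph{From structures to graphs.} Let $I$ be finite. The vertices of $G(I)$ are the vertex tuples in the wildcard relation. Its edges are the edge tuples in the wildcard relation whose endpoints are vertices. Labels are read from $I$.

The values are the pairs $(\tau,u)$ with $N_\tau(u,u)$. Join $(\tau,u)$ and $(\tau,v)$ if $N_\tau$ holds in both directions. Take the path metric, truncated at one more than the largest threshold. A key of type $\tau$ with component $u$ has the value $(\tau,u)$ if this pair is a value, and is undefined otherwise. Each constraint now holds exactly when its translation does. So every source match in $G(I)$ is a body match in $I$, and it extends to the target exactly when the head holds.

\emph{The non-recursive layer.} For a structure $I$, obtain $I^+$ by processing $\sigma_1,\dots,\sigma_n$ in order, adding a fresh copy of the head for every body match. These heads contain no equalities. Processing $\sigma_i$ creates no body match for $\Sigma_0$ or for $\sigma_j$ with $j\le i$. Hence $I^+$ satisfies the translation of $\Sigma$ whenever $I$ satisfies that of $\Sigma_0$. It is finite if $I$ is.

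Let $q(\bar x)$ be the head of $\sigma$. The usual unfolding of non-recursive tgds~\cite{BLMS11} computes a union $q^-$ of conjunctive queries with equality such that
\[
I^+\models q(\bar a)\iff I\models q^-(\bar a)\qquad\text{for all }I\text{ and all }\bar a\text{ in }I .
\]
To obtain it, name the fresh elements by Skolem terms and resolve atoms against the heads of $\sigma_n,\dots,\sigma_1$ in turn.

\emph{The sentence.} Let $b(\bar x)$ be the body of $\sigma$, with wildcard atoms added for all its source variables. Let $P$ be a fresh relation. Let $\Psi$ be the conjunction of the translation of $\Sigma_0$ with
\[
\exists\bar x\,\bigl(b(\bar x)\wedge P(\bar x)\wedge\neg q^-(\bar x)\bigr).
\]
For a frontier-guarded GGD, one body atom contains all free variables of the head. So $\Psi$ is a guarded-negation sentence.

Suppose that $G$ is a counterexample to $\Sigma\models\sigma$. Then $I(G)$ satisfies the translation of $\Sigma$, so $I(G)^+$ maps homomorphically to $I(G)$, fixing its elements. The violating match therefore falsifies $q^-$, and $\Psi$ is satisfiable. Conversely, if $\Psi$ is satisfiable, it has a finite model $I$ by (F1). Then $G(I^+)$ is a counterexample over a finite space with integer distances. Both claims follow, using (F1) and undoing the scaling.
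\end{proof}

\section{Reasoning for GGDs over a Fixed Distance}

We first show that a switch rules out approximation for layered sets. We then derive the dichotomy, and finally use rulers to remove the non-recursive layer.

\subsection{Undecidability from a Switch}

A switch with $m$ conditions does not store a definite choice, because a tuple may falsify up to $m-1$ of them. It only bounds the length of a list of choices. The following lemma turns bounded lists into one global choice.

\begin{lemma}\label{le:lists}
For every $r\ge1$ there is $n(r)$ with the following property. Let $X$ and $D$ be sets. For each finite $U\subseteq X$, let $\Lambda(U)$ be a set of at most $r$ functions $U\to D$. Suppose that these sets are closed under restriction, and that $\Lambda(U)\ne\emptyset$ whenever $|U|\le n(r)$. Then some $\gamma:X\to D$ satisfies $\gamma|_S\in\Lambda(S)$ for all $S$ with $|S|\le2$.
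\end{lemma}

\begin{proof}
Put $j_0=0$, $j_{i+1}=rj_i+2$ and $n(r)=j_r$. Call $\alpha\in\Lambda(U)$ \emph{$i$-good} if it extends to a member of $\Lambda(U\cup V)$ for every $V$ with $|V|\le j_i$. Restrictions of $i$-good functions are $i$-good.

If $\alpha\in\Lambda(U)$ is $(i+1)$-good and $|S|\le2$, then $\alpha$ has an $i$-good extension to $U\cup S$. Otherwise, each of its at most $r$ extensions fails to extend to some further $j_i$ points. Then $\alpha$ fails to extend to $S$ together with all these points, which number at most $j_{i+1}$.

Let $\mu_i$ be the largest number of $i$-good members of any $\Lambda(U)$. The empty function is $r$-good, so $r\ge\mu_0\ge\dots\ge\mu_r\ge1$. Hence $\mu_i=\mu_{i+1}$ for some $i<r$. Choose $U$ with $\mu_i$ members that are $(i+1)$-good. For $|S|\le2$, each of them has an $i$-good extension to $U\cup S$. There are at most $\mu_i$ such extensions in total, so each has exactly one.

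Fix one of these members $\alpha$, and write $\alpha_S$ for its extension. Put $\gamma(x)=\alpha_{\{x\}}(x)$. By uniqueness, $\alpha_S$ restricts to $\alpha_{\{x\}}$ for $x\in S$. Thus $\gamma|_S=\alpha_S|_S\in\Lambda(S)$.
\end{proof}

\begin{theorem}\label{th:switch}
If $M$ has a $K$-switch, then no algorithm $K$-approximates implication over $M$ for layered sets.
\end{theorem}

\begin{proof}
Fix a $K$-switch $\Phi,C_1,\dots,C_m$. Put $k=\binom m2$ and $n=n(m-1)$. Given a domino system $(D,R_1,R_2)$, we construct $(\Sigma,\sigma)$, with all keys of one type. Whenever a target imposes a formula on a tuple of properties, it also includes $\delta(y.A,y.A)\le1$ for each of them, so that all are defined.

\emph{Lists.} A vertex $g$ labelled $\lab{Box}$ stores a tuple $g.\bar z^\pi$ for every function $\pi:D^k\to\{1,\dots,m\}$. Its \emph{list} is
\[
L(g)=\{\alpha\in D^k:\ C_{\pi(\alpha)}(g.\bar z^\pi)\text{ fails for every }\pi\}.
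\]
Three facts follow.
\begin{enumerate}
\item[(i)] The statement $\alpha\notin L(g)$ is a condition.
\item[(ii)] For each $\alpha$, by (S2), the tuples can be chosen to satisfy $\Phi$ with $\alpha\in L(g)$.
\item[(iii)] If all tuples satisfy $\Phi^K$, then $|L(g)|\le m-1$. Indeed, given distinct $\alpha_1,\dots,\alpha_m\in L(g)$, a function with $\pi(\alpha_i)=i$ would contradict (S1).
\end{enumerate}

\emph{The instance.} The set $\Sigma$ contains two generating GGDs.
\begin{itemize}
\item[(G1)] Every $\lab{Num}$ vertex has a $\lab{next}$ edge to a $\lab{Num}$ vertex.
\item[(G2)] For all $\lab{Num}$ vertices $x_1,\dots,x_{2k}$, there is a $\lab{Box}$ vertex $g$ with an $\lab{arg}_l$ edge to each $x_l$, such that $\Phi(g.\bar z^\pi)$ holds for all $\pi$.
\end{itemize}
An \emph{alarm} says that if a pattern has a match satisfying a condition, then some vertex is labelled $\lab{Error}$. By disjunctive normal form, an alarm is a finite set of GGDs with empty frontier.

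We add an alarm for each nonempty directed graph $W$ with at most $2n$ vertices. Its pattern contains $W$, labelled with $\lab{Num}$ and $\lab{next}$. We view $\bar c\in(W\times W)^k$ both as $k$ cells and as $2k$ vertices $c_1,\dots,c_{2k}$. For each $\bar c$, the pattern has a $\lab{Box}$ variable $g_{\bar c}$ with an $\lab{arg}_l$ edge to each $c_l$. The condition is
\begin{equation}\label{eq:alarm}
\bigwedge_{\beta\text{ a tiling of }W}\ \bigvee_{\bar c}\ \beta(\bar c)\notin L(g_{\bar c}).
\end{equation}
The set is layered, with $\Sigma_0=\{\text{(G1)}\}$, followed by (G2) and then the alarms. The GGD $\sigma$ says that if there is a $\lab{Num}$ vertex, then there is an $\lab{Error}$ vertex.

\emph{If $\gamma$ tiles some $\Z_p$, then $\Sigma\not\models_M\sigma$.} Take the cycle $\Z_p$ of $\lab{Num}$ vertices and exactly one box for each $\bar c\in\Z_p^{2k}$. By (ii), choose its values so that its list contains $\gamma(\bar c)$. Any match of an alarm pattern gives a homomorphism $h:W\to\Z_p$. The tiling $\beta(x,y)=\gamma(h(x),h(y))$ then falsifies~\eqref{eq:alarm}. So this finite graph satisfies $\Sigma$ and has no $\lab{Error}$ vertex.

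\emph{If $\Sigma^K\not\models_M\sigma_K$, then $\N$ has a tiling.} Take a model of $\Sigma^K$ with a $\lab{Num}$ vertex $v_0$ and no $\lab{Error}$ vertex. By (G1), there is an infinite walk $v_0,v_1,\dots$, possibly with repetitions. For each $\bar c\in\N^{2k}$, fix a box $g_{\bar c}$ that (G2) provides for $v_{c_1},\dots,v_{c_{2k}}$.

For finite $U\subset\N^2$, let $\Lambda(U)$ consist of the maps $\alpha:U\to D$ that respect $R_1,R_2$ on adjacent cells of $U$ and satisfy $\alpha(\bar c)\in L(g_{\bar c})$ for all $\bar c\in U^k$. These sets are closed under restriction. Any $m$ distinct maps are pairwise distinguished by some $k$ cells, so (iii) gives $|\Lambda(U)|\le m-1$.

Let $0<|U|\le n$, and let $W$ be the subgraph of $\N$ induced by the coordinates of cells in $U$. The chosen vertices give a match of the alarm pattern for $W$. There is no $\lab{Error}$ vertex, so~\eqref{eq:alarm} fails. A tiling that witnesses the failure restricts to a member of $\Lambda(U)$. Lemma~\ref{le:lists} now gives a map $\N^2\to D$ that is correct on every pair of cells, which is a tiling of $\N$.

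A $K$-approximation would thus accept when $\N$ has no tiling and reject when some $\Z_p$ has one. This contradicts (F2).
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{th:main}
Let $M$ have long segments, and let $K\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm $K$-approximates implication over $M$ for layered sets.
\item[(b)] The procedure of Theorem~\ref{th:metric} does so.
\item[(c)] $M$ is $K$-universal.
\end{enumerate}
In particular, implication over $M$ for layered sets is decidable if and only if it coincides with metric implication.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). By Proposition~\ref{pr:switch} and Theorem~\ref{th:switch}, (a) implies (c).

Assume (c). If the procedure accepts, then $\Sigma\models_M\sigma$. If it rejects, there is a counterexample $G$ over a finite space $(F,\rho)$ with distances in $T$. Let $s_{uv}$ be the largest number below $\rho(u,v)$ among $0$ and the thresholds of the instance. Take $f$ from the definition of $K$-universality. For each threshold $t$ of the instance,
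\[
\delta(f(u),f(v))\le t\ \Longrightarrow\ \rho(u,v)\le t\ \Longrightarrow\ \delta(f(u),f(v))\le Kt .
\]
Obtain $G'$ by applying $f$ to all values of $G$. A source match for $\Sigma$ in $G'$ is also one in $G$, and its extension in $G$ satisfies the relaxed target in $G'$. So $G'$ satisfies $\Sigma^K$. The match that violates $\sigma$ in $G$ satisfies the source of $\sigma_K$ in $G'$, and an extension in $G'$ would be one in $G$. Hence $\Sigma^K\not\models_M\sigma_K$, which proves (b).
\end{proof}

\begin{corollary}\label{cor:norm}
Let $X$ be a nonzero normed space. If $X$ has no finite cotype, implication over $X$ for layered sets is decidable. Otherwise $X$ has a $K$-switch for every $K$, and no $K$-approximation exists for layered sets.
\end{corollary}

\begin{proof}
Every finite metric space embeds isometrically in some $\ell_\infty^n$. In the first case, (F3) and scaling therefore show that $X$ is $1$-universal.

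If $X$ is $K$-universal, taking $s_{uv}=\rho(u,v)/2$ embeds every finite rational metric with distortion at most $2K$. By rounding distances up to multiples of a small rational, every finite metric embeds with distortion at most $4K$. By (F3), this is impossible in the second case. Apply Proposition~\ref{pr:switch} and Theorem~\ref{th:main}.
\end{proof}

Proposition~\ref{pr:examples} and Theorem~\ref{th:switch} give the following.

\begin{corollary}\label{cor:hash}
For every $K\ge1$, no algorithm $K$-approximates implication for layered sets under the edit, Jaccard, Hamming or angular distance.
\end{corollary}

\subsection{The Implication Problem for Frontier-Guarded GGDs}\label{sec:guarded}

The only GGD in the reduction that is not frontier-guarded is (G2). A ruler lets us replace its edges by similarity joins.

\begin{theorem}\label{th:concrete}
Consider instances in which the frontier of every GGD is empty or a single vertex. If $M$ has a $K$-switch and a $K$-ruler, then no algorithm $K$-approximates implication over $M$ on these instances. In particular, on these instances:
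\begin{enumerate}
\item no constant factor is achievable over $\Z$, $\Q$ or any nonzero finite-dimensional normed space;
\item exact implication is undecidable under the edit and Jaccard distances, over $\ell_1$, and over every infinite-dimensional uniformly convex space.
\end{enumerate}
\end{theorem}

\begin{proof}
We modify the proof of Theorem~\ref{th:switch}. A $\lab{Num}$ vertex $x$ now stores a mark $x.\bar a$. A box $g$ additionally stores marks $g.\bar a_1,\dots,g.\bar a_{2k}$. Replace (G1) and (G2) by the following GGDs, for $1\le l\le2k$.
\begin{itemize}
\item Every $\lab{Num}$ vertex $x$ has a $\lab{next}$ edge to a $\lab{Num}$ vertex $y$ with $\Step(x.\bar a,y.\bar a)$.
\item Every box $g$ satisfies $\Phi(g.\bar z^\pi)$ for all $\pi$.
\item Every box $g$ has an $\lab{inc}_l$ edge to a box $g'$ with $\Step(g.\bar a_l,g'.\bar a_l)$, whose other marks equal those of $g$.
\item There is an alarm for a $\lab{next}$ edge $x\to y$ and an $\lab{inc}_l$ edge $g\to g'$ with
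\[
\Same(x.\bar a,g.\bar a_l)\wedge\Diff(x.\bar a,g.\bar a_l,y.\bar a,g'.\bar a_l).
\]
\end{itemize}
In the alarm for $W$, replace each $\lab{arg}_l$ edge from $g$ to $x$ by the constraints $\Same(x.\bar a,g.\bar a_l)$. The source of $\sigma$ now consists of a $\lab{Num}$ vertex $x$ and a box all of whose marks equal $x.\bar a$. All these equalities are constraints with threshold $0$, so multiplication by $K$ does not change them.

Suppose that some $\Z_p$ has a tiling. By doubling $p$, assume that it is even. Use the earlier graph, with marks from (R2): vertex $i$ stores $\bar m_i$, and box $\bar c$ stores $\bar m_{c_1},\dots,\bar m_{c_{2k}}$. Let $\lab{inc}_l$ increase $c_l$ by one. The formula $\Same$ holds between vertex $i$ and the $l$th mark of box $\bar c$ exactly when $c_l=i$. So the alarms for $W$ behave as before. By (R2), the new alarms do not fire either. Hence $\Sigma\not\models_M\sigma$.

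Conversely, take a model of $\Sigma^K$ that violates $\sigma_K$ at a $\lab{Num}$ vertex $v_0$ and a box $g_{\bar0}$. Choose $v_1,v_2,\dots$ by the first GGD. We claim that every $\bar c\in\N^{2k}$ has a box $g_{\bar c}$ with $\Same(v_{c_l}.\bar a,g_{\bar c}.\bar a_l)$ for all $l$. This holds for $\bar c=\bar0$, because $\Same$ is reflexive. To increase $c_l$, take the $\lab{inc}_l$ successor provided by the third GGD. The new alarm does not fire, so $\Diff$ fails, and (R1) gives $\Same$ for the $l$th mark. The other marks are unchanged. With these boxes, the earlier argument yields a tiling of $\N$, and (F2) applies as before.

Item 1 follows from Proposition~\ref{pr:finite}. For item 2, the rulers come from Propositions~\ref{pr:antipode} and~\ref{pr:edit}. The switches come from Proposition~\ref{pr:examples} and Corollary~\ref{cor:norm}, since $\ell_1$ and uniformly convex spaces have finite cotype.
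\end{proof}

Together with Corollary~\ref{cor:norm} for $\ell_\infty$, this settles the classical norms.

\begin{corollary}
Let $1\le p\le\infty$ and $n\in\{1,2,\dots,\infty\}$. Implication for frontier-guarded sets over $\ell_p^n$ is decidable if and only if $p=n=\infty$.
\end{corollary}

\section{Conclusion and Future Work}

For layered GGDs with similarity constraints, over spaces with long segments, the achievable approximation factors are determined by how well finite metrics embed in the space. One procedure, which uses only the metric axioms, achieves all of them. Under the numeric, edit and Jaccard distances, this procedure is sound, but no terminating procedure is both sound and complete, even for frontier-guarded sets.

Three questions remain open. We do not know whether frontier-guarded sets have decidable implication under the Hamming distance. For the edit and Jaccard distances, Theorem~\ref{th:concrete} treats only exact implication, so a constant factor may still be achievable for frontier-guarded sets. Finally, our undecidability results carry over to the full language of~\cite{SYF22}, but Theorem~\ref{th:metric} does not cover its constants, identity constraints or other comparison operators.

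\end{document}
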